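# The large-N spacing distribution of Kaniadakis and Abe ensembles with a prescribed level density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaniadakis and Abe entropies of an ensemble of real symmetric matrices are maximized with the mean level density prescribed. The ensemble-averaged spacing distribution is found exactly in the limit of large matrices, at a fixed entropic index. The density may be the semicircle on $[-1,1]$, or any bounded mixture of centered arcsine laws with a continuous positive mixing density. The unit of volume in the entropy is the volume of the matrices of norm at most $a$, with $a$ fixed. There is an explicit $r_0\le1$ such that level repulsion is linear at energies $|x|<r_0$ and absent at $r_0<|x|<1$. For the semicircle, $r_0=\min(1,ae^{1/8})$ for Kaniadakis' entropy of any index $0<\kappa<1$, and $r_0=\min(1,ae^{1/(4+4q)})$ for Abe's entropy of index $0<q<1$. A step of the proof shows that Shannon's entropy gives GOE spacings for every bounded level density of compact support, with no smoothness assumption.

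## 1. Introduction

The maximum-entropy principle of Jaynes [1] selects, among the distributions compatible with what is known about a system, the one of largest entropy. Balian [2] brought it into random-matrix theory (RMT) and considered two kinds of information. If only the mean of $\operatorname{Tr}H^2$ is known, Shannon's entropy gives the Gaussian orthogonal ensemble (GOE). If the whole mean level density is known, it gives a weight $\exp[-\operatorname{Tr}V(H)]$, in which the function $V$ is the Lagrange multiplier. The nearest-neighbor spacings (NNS) of large GOE matrices follow the Gaudin–Mehta density $p_{\rm GOE}(s)$ [3]. This density is close to Wigner's surmise and behaves as $\pi^2s/6$ at the origin. Its vanishing there is called level repulsion.

Nonextensive versions of RMT have kept the first kind of constraint and changed the entropy. Tsallis' entropy was used in Refs. [4,5]. Abul-Magd [6] went on to the entropies of Rényi, Abe [7] and Kaniadakis [8]. The last two have the form

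$$S=\frac1\alpha\int dH\,\Phi(\alpha P(H)),\qquad \Phi(p)=c_-p^{1-\kappa}-c_+p^{1+\gamma\kappa},\tag{1}$$

where $0<\kappa<1$, $\gamma>0$, $c_\pm>0$, and $\alpha$ is a unit of volume in matrix space. Kaniadakis' entropy has $\gamma=1$. Abe's has $\Phi(p)=(p^q-p^{1/q})/(q^{-1}-q)$, so that $\kappa=1-q$ and $\gamma=1/q$.

Ref. [6] found no closed form in Abe's case. In Kaniadakis' case it found an ensemble of $N\times N$ matrices that can be normalized only if $\kappa<2/n$, where $n=N(N+1)/2$. At a fixed index there is therefore no large-$N$ limit. The NNS distribution was calculated for $N=2$, and it retains linear repulsion, as does the later orthogonal surmise of Ref. [9].

The present paper asks what NNS distribution these two entropies produce under Balian's second constraint. The maximizer then exists for every index and every $N$. For the semicircle and a class of similar densities, we determine its spacings as $N\to\infty$. The competition between the two powers in (1) fixes an energy beyond which the ensemble-averaged distribution shows no repulsion. It is known from superstatistics that a mixture of GOE spectra can lose repulsion when the mixing law is suitably chosen [10]. Here the mixture is derived from the entropy.

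The multiplier $V$ is implicit, depends on $N$, and is initially known only to be measurable. Moreover, the maximizer is not a product of one-level weights. Universality theorems for regular potentials, such as those of Refs. [11,12], therefore do not apply. We use instead the negative dependence of levels, which follows from Refs. [13,14]. Comparing ensembles by monotonicity is an idea of Lubinsky for the unitary class [15]. The decomposition of a density into arcsine layers is due to Buyarov and Rakhmanov [16].

## 2. Nonextensive RMT with a given level density

In this section we state the result and prove three lemmas.

Let $x_1,\dots,x_N$ be the eigenvalues of $H$ in random order, and put $L=N^{-1}\sum_i\delta_{x_i}$. The level density is $\mathbb EL$. We identify absolutely continuous measures with their densities. For a measure on $[-1,1]$, define

$$U_\mu(x)=\int\ln(2|x-y|)\,d\mu(y),\qquad \mathcal E(\mu)=\int U_\mu\,d\mu .$$

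We use the following standard facts [17].

- $\mathcal E$ is negative on nonzero signed measures of zero mass and finite energy. It is thus strictly concave on probability measures.
- On $[-r,r]$ its unique maximizer is the arcsine law $\omega_r(x)=1/(\pi\sqrt{r^2-x^2})$. The potential of $\omega_r$ equals $\ln r$ on $[-r,r]$ and is larger outside.
- A lower bound for $U_\mu$ on the support of $\mu$ holds everywhere (the maximum principle).
- For uniformly bounded densities, weak convergence implies uniform convergence of the potentials.

We prescribe a **bounded** level density of the form

$$\rho=\int_0^1\omega_r\,g(r)\,dr,\tag{2}$$

where $g$ is a continuous positive probability density on $(0,1)$. The semicircle has $g=2r$, and the uniform density has $g=r/\sqrt{1-r^2}$. Put

$$G(r)=\int_0^rg(t)\,dt,\qquad\lambda_r=\int_0^r\omega_t\,g(t)\,dt,\qquad\sigma_r=\lambda_r/G(r).$$

Then $\mathcal E(\sigma_r)=G(r)^{-2}\int_0^r\ln t\,d(G(t)^2)$, which is continuous and increasing in $r$.

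We take $\alpha$ to be the volume of $\{\|H\|\le a\}$, with $a>0$ fixed. Let $r_0$ be the largest $r\in(0,1]$ satisfying

$$\ln r+\gamma\,\mathcal E(\sigma_r)\le(1+\gamma)\ln a,\tag{3}$$

and write $\sigma=\sigma_{r_0}$.

For a bounded continuous function $\varphi$ and the ordered levels $x_{(i)}$, put

$$\Sigma_\varphi=\sum_i\varphi\big(x_{(i)},N(x_{(i+1)}-x_{(i)})\big),\qquad 
\Lambda_\varphi(\mu)=\iint\varphi\Big(x,\frac s{\mu(x)}\Big)p_{\rm GOE}(s)\,ds\,\mu(x)\,dx .$$

Thus $\Lambda_\varphi(\mu)$ describes GOE spacings at the local density $\mu$.

**Theorem 1.** *Fix $\Phi$, $a$ and $\rho$ as above. For each $N\geq2$, the entropy (1) has a unique maximizer among ensembles of level density $\rho$. As $N\to\infty$, the following hold.*

*(i) Let $r$ have density $g$. Then $L$ converges in law to the random measure that equals $\sigma$ if $r\le r_0$ and $\omega_r$ if $r>r_0$.*

*(ii) For every bounded continuous $\varphi$,*

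$$\frac1N\mathbb E\Sigma_\varphi\to G(r_0)\Lambda_\varphi(\sigma)+\int_{r_0}^1\Lambda_\varphi(\omega_r)\,g(r)\,dr.\tag{4}$$

From now on, densities of ensembles refer to the normalized volume $v$ of $\{\|H\|\le1\}$, so that $\alpha P$ in (1) becomes $a^nP$. In terms of the Vandermonde determinant $\Delta$, the eigenvalue measure is $dv=|\Delta(x)|dx/Z_N$. Selberg's integral gives $\ln Z_N=-n\ln2+o(n)$.

Let $\mathcal E_\varepsilon$ be the weakly continuous functional obtained by replacing $|x-y|$ with $\max(|x-y|,\varepsilon)$ in $\mathcal E$. As in Ref. [18], for fixed $\varepsilon$ and uniformly in $x$,

$$|\Delta(x)|/Z_N\le\exp[n\mathcal E_\varepsilon(L)+o(n)].\tag{5}$$

**Lemma 1.** *For every probability density $\nu\le C$ on $[-1,1]$, there is an ensemble $Q_\nu$ of level density $\nu$ with $Q_\nu\le\exp[-n\mathcal E(\nu)+o(n)]$. The error is uniform for fixed $C$.*

*Proof.* Choose $N$ points $y_i$ on $\mathbb R/\mathbb Z$ uniformly, subject to mutual distances at least $\delta<1/N$. Their joint density is $(1-N\delta)^{1-N}$ on its support, and each $y_i$ is uniform. Put $x_i=T(y_i)$, where $T$ is the quantile function of $\nu$, and choose the eigenvectors uniformly. The resulting ensemble has level density $\nu$. Its density is bounded, because $|x_{(i)}-x_{(j)}|\ge|i-j|\delta/C$.

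Take $\delta=1/(N+1)$. The Lebesgue density of $x$ is then $e^{O(N\ln N)}$ at most, and the distribution functions of $L$ and $\nu$ differ by $O(1/N)$. The separation also gives

$$\sum_{i<j}\ln_+\frac{\varepsilon}{|x_i-x_j|}\le C\varepsilon N(N+1).$$

Hence $\ln(|\Delta|/Z_N)\ge n\mathcal E_\varepsilon(\nu)-2C\varepsilon n-o(n)$. Since $\mathcal E_\varepsilon\ge\mathcal E$ and $\varepsilon$ is arbitrary, the bound follows. ∎

**Lemma 2.** *Let $\Phi$ be as in (1), or let $\Phi(p)=-p\ln p$. For every bounded level density $\nu$ on $[-1,1]$ there is a unique maximizer $P$. It depends only on the eigenvalues, and for some finite measurable $V$ it satisfies $\Phi'(a^nP)=\sum_iV(x_i)$ almost everywhere on $\{\nu>0\}^N$.*

*Proof.* Lemma 1 supplies a competitor of finite entropy. Since $\Phi(p)/p\to-\infty$, maximizing sequences are uniformly integrable. The entropy is strictly concave and weakly upper semicontinuous in $L^1$. Hence a unique maximizer exists, and uniqueness makes it orthogonally invariant.

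As $\delta\to0$, the supports of the bounded ensembles constructed above exhaust $\{\nu>0\}^N$ up to a null set. If $P$ vanished on a subset of positive measure, a small admixture of one of them would raise the entropy, because $\Phi'(0+)=\infty$. So $\Psi=\Phi'(a^nP)$ is finite almost everywhere on this set.

Let $x',y'$ be obtained from two spectra $x,y$ by exchanging their first entries. Moving equal masses from $x,y$ to $x',y'$ preserves the level density. Do this with an arbitrary bounded signed weight, supported where $P$ and $|\Delta|$ lie in $[1/k,k]$ at all four points, and symmetrize. The first variation vanishes for every $k$, so

$$\Psi(x)+\Psi(y)=\Psi(x')+\Psi(y')\quad\text{a.e.}$$

Thus $\Psi$ is a function of $x_1$ plus a function of the other variables. By symmetry it is a sum $\sum_iV(x_i)$. ∎

Write $\mathrm{OE}_k(w)$ for the random set of $k$ real points with law proportional to $|\Delta|\prod_iw(dx_i)$, whenever this is normalizable. Call a function of finite sets *Lipschitz* if adding one point changes it by at most $1$. For two random spectra, put

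$$d(X,Y)=\frac1N\sup_{F\ \rm Lipschitz}|\mathbb EF(X)-\mathbb EF(Y)|.$$

The number of points in a given set is Lipschitz, and so is $\Sigma_\varphi/(3\|\varphi\|_\infty)$. Hence $d$ controls both the spacing statistics and the $L^1$ distance between level densities. We denote relative entropy by $D$.

**Lemma 3.** *Let $X\sim\mathrm{OE}_N(w)$. In (b)–(d), assume that $w$ has no atoms.*

*(a) For a Borel set $A$ and bounded functions $F_1,F_2$ that increase under inclusion, $\operatorname{Cov}(F_1(X\cap A),F_2(X\setminus A))\le0$.*

*(b) For real $y$, the ensemble $\mathrm{OE}_{N-1}(|x-y|w)$ can be realized as a subset of $X$.*

*(c) Every random $N$-point spectrum $Y$ satisfies $d(Y,X)^2\le8D(Y\|X)/N$.*

*(d) If an event has probability $1/2$, there are two coupled copies of $X$, differing in at most one level, such that exactly one belongs to the event with probability at least $1/(2N)$.*

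*Proof.* Restrict $w$ to a large bounded set of finite mass. Cut this set into small cells, each inside or outside $A$, and evaluate $\Delta$ at one fixed point of each cell. This changes the ensemble arbitrarily little in total variation.

The probabilities of the sets of occupied cells are now the maximal minors of a weighted Vandermonde matrix with increasing nodes. By Purbhoo's Theorem 1.1 [13], the generating polynomial of the maximal minors is stable whenever these minors are all nonnegative. A measure with a stable generating polynomial is negatively associated [14], which is (a) for the cells. Given the occupied cells, the positions within them are independent. This proves (a).

Apply (a) to $w+\delta_y$, with $F_2$ the indicator that $y$ is occupied. It shows that the ensemble in (b) is stochastically dominated by $X$. Strassen's theorem gives the coupling.

For (c) we follow Pemantle and Peres [19] and reveal the levels in random order. By (b), the conditional laws before and after each step can be coupled to differ in at most one level. The martingale of a Lipschitz $F$ therefore has increments at most $2$, and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{2Nt^2}$. The entropy inequality, optimized over $t$, gives (c).

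For (d), use the martingale of the indicator of the event. Its total change has absolute value $1/2$, so some increment has mean absolute value at least $1/(2N)$. The coupling at that step has the required property. ∎

## 3. Shannon's entropy

In this section we treat Balian's own ensemble. We allow the density to depend on $N$, as will be needed later.

**Theorem 2.** *Let $\nu_N\le C$ be probability densities on $[-1,1]$ converging in $L^1$ to $\nu$. The maximizers of Shannon's entropy with level densities $\nu_N$ satisfy $N^{-1}\mathbb E\Sigma_\varphi\to\Lambda_\varphi(\nu)$ for every bounded continuous $\varphi$.*

*Proof.* Unfold the spectrum by writing $x_i=T(y_i)$, where $T$ is the quantile function of $\nu_N$. The constraint says that the $y_i$ are uniform on $\mathbb R/\mathbb Z$. The circular orthogonal ensemble (COE), with density proportional to $\prod_{i<j}|2\sin\pi(y_i-y_j)|$, is therefore a competitor. Lemma 3 applies to it through the map $y\mapsto\cot\pi y$. By Lemma 2 it also applies to the maximizer, whose unfolded density we call $p$.

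*Local linearity of the unfolding.* Suppose that $y$ is uniform and that the circular distance from $y$ to $y'$ tends to zero in probability. With $x=T(y)$ and $x'=T(y')$, we claim that

$$\frac{y'-y}{x'-x}-\nu(x)\to0\quad\text{in probability}.\tag{6}$$

With probability tending to one, $x$ and $x'$ lie in the same cell of any fixed partition of $[-1,1]$ into intervals. So $x'-x\to0$. The quotient in (6) is the average of $\nu_N$ between $x$ and $x'$. The Hardy–Littlewood maximal inequality lets us replace $\nu_N$ by $\nu$, and Lebesgue's differentiation theorem then gives (6). Both steps use that the density of $x$ is at most $C$.

*Comparison of entropies.* Put

$$K(y,y')=\ln\frac{\pi|T(y)-T(y')|}{|\sin\pi(y-y')|}\ \ge\ \ln\frac{|x-x'|}{|y-y'|}\ \ge\ -\ln C .$$

Up to a constant depending only on $N$ and $\nu_N$, the entropy of an ensemble with unfolded density $\tilde p$ is

$$-D(\tilde p\|{\rm COE})+\mathbb E\sum_{i<j}K(y_i,y_j).$$

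For both $p$ and the COE, write the two-point function as $N^2-N\chi(y,y')$. Lemma 3(a) gives $0\le\chi\le N$. Since the number of levels is fixed, $\chi$ is a probability density with uniform marginals. The terms of order $N^2$ cancel in the comparison, and maximality gives

$$D(p\|{\rm COE})\le\frac N2\Big(\int K\chi_{\rm COE}-\int K\chi_p\Big).\tag{7}$$

By rotation invariance, the first integral is an average, over $0<\delta\le1/2$, of $k(\delta)=\int_0^1K(y,y+\delta)\,dy$. Divide $[-1,1]$ into $M$ equal cells, with $\nu_N$-masses $m_j$. The pairs $(y,y+\delta)$ that straddle a cell boundary have measure at most $M\delta$. Over the pairs within one cell, $[T(y+\delta)-T(y)]/\delta$ has integral at most $2/M$. Jensen's inequality gives

$$k(\delta)\le\ln\frac{\pi\delta}{\sin\pi\delta}+M\delta\ln\frac2\delta+\sum_j(m_j-\delta)_+\ln\frac{2/M}{(m_j-\delta)_+}.\tag{8}$$

With $M=1$, Eqs. (7) and (8) already show that $D(p\|{\rm COE})=O(N)$.

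The normalizing integral of the COE is $\Gamma(1+N/2)/\Gamma(3/2)^N$, and $\int p\ln p\ge0$. Therefore

$$D(p\|{\rm COE})\ge\frac N2\int\chi_p\ln|2N\sin\pi(y-y')|-O(N).$$

The negative part of this integral is bounded, because $\chi_p\le N$. Hence its positive part is bounded too, and the circular distance between $y$ and $y'$ tends to zero in $\chi_p$-probability. The same argument applies to $\chi_{\rm COE}$.

Letting first $N$ and then $M$ tend to infinity in (8), we obtain

$$\limsup\int K\chi_{\rm COE}\le-\int\nu\ln\nu .$$

Equation (6) and Fatou's lemma give $\liminf\int K\chi_p\ge-\int\nu\ln\nu$. Thus (7) improves to $D(p\|{\rm COE})=o(N)$.

By Lemma 3(c), we may now calculate $N^{-1}\mathbb E\Sigma_\varphi$ with the $y_i$ taken from the COE. There a randomly chosen level is uniform. The gap following it is independent of its position and, multiplied by $N$, has limiting density $p_{\rm GOE}$ [3]. Equation (6) completes the proof. ∎

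## 4. Kaniadakis' and Abe's entropies

In this section we prove Theorem 1. Put

$$b=\ln a,\qquad h=-\frac1n\ln P,\qquad h^*=(1+\gamma)b-\gamma h .$$

After multiplying $V$ by a positive number, Lemma 2 reads

$$\sum_iV(x_i)=e^{n\kappa h}-c_0e^{n\kappa h^*},\tag{9}$$

where $c_0>0$ does not depend on $N$. In particular, $P$ is a decreasing function of $\sum V$. Normalization and the constraint give

$$v\{h\le t\}\le e^{nt},\tag{10}$$

$$\rho(x_1)=Z_N^{-1}\int P(x)\,|\Delta(x)|\,dx_2\cdots dx_N .\tag{11}$$

Null sets of energies are ignored throughout.

### 4.1. The spectra of individual matrices

Comparison with $Q_\rho$, together with $\int P^{1-\kappa}dv\le1$, shows that $\mathbb Ee^{-n\gamma\kappa h}\le e^{O(n)}$. By (5), the probability that $h$ exceeds $\mathcal E_\varepsilon(L)$ by any fixed amount tends to zero. So $(L,h)$ is tight.

Pass to a subsequence along which it converges in law, and denote the limit by $(\mu,\bar h)$. Then

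$$\mathbb E\mu=\rho,\qquad \bar h\le\mathcal E(\mu)\quad\text{a.s.}\tag{12}$$

Let $\theta$ be the essential infimum of $\max(\bar h,\bar h^*)$, and define $\theta^-$ by

$$\theta+\gamma\theta^-=(1+\gamma)b.\tag{13}$$

Thus $\theta^-\le b\le\theta$.

*Step 1: a lower bound for $V$.* For every $t>\theta$ and large $N$, we have

$$V\ge-e^{n\kappa t}.\tag{14}$$

Suppose that this fails at $y$, and choose $t'\in(\theta,t)$. The event $\max(h,h^*)<t'$ has probability bounded below. The probability of a level within $N^{-2}$ of $y$ is $O(1/N)$. Hence, with probability at least $c/N$, the first event occurs, no level is that close to $y$, and $x_1$ has the largest value of $V$.

On such spectra $\sum_{i\ge2}V(x_i)\le e^{n\kappa t'}$. By (9), replacing $x_1$ with $y$ raises $h^*$ from below $t'$ to at least $t-o(1)$. It therefore multiplies $P$ by at least $e^{c'n}$, while it reduces $|\Delta|$ by at most a factor $(2N^2)^N$. Equation (11) now contradicts the boundedness of $\rho$. This proves (14).

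From (9) and (14), $h\ge\theta^--o(1)$ uniformly. Consequently,

$$\bar h=\theta^-\quad\text{or}\quad\bar h\ge\theta\qquad\text{a.s.}\tag{15}$$

Define $A_t=\{y:V(y)\le e^{n\kappa t}\}$. The same two equations show that, for $\theta<t<t'$ and large $N$,

$$\{h\le t\}\subset A_{t'}^N,\qquad A_t^N\subset\{h\le t'\}.\tag{16}$$

*Step 2: a capacity bound.* For $t\ge\theta$, let $\rho_t=\mathbb E[\mu;\bar h\le t]$, and let $B_t$ be the set of Lebesgue density points of $\{\rho_t>0\}$. These sets increase with $t$, and $\mu(B_t)=1$ almost surely on $\{\bar h\le t\}$. We claim that

$$\mathcal E(\nu)\le t\quad\text{for every probability measure $\nu$ carried by }B_t.\tag{17}$$

Take $t'>t$ that is not an atom of $\bar h$, and a positive continuous function $f$. Normalize $f\,\mathbb E[L;h\le t']$ and apply Lemma 1. By (16), the resulting ensemble lives on $\{h\le t''\}$ for any fixed $t''>t'$ and large $N$. Equation (10) then shows that the normalized measure $f\rho_{t'}$ has energy at most $t'$. Approximating bounded measurable $f$ by continuous ones, truncating, and letting $t'\downarrow t$ proves (17) for bounded densities.

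Now let $\nu$ have finite energy. By restricting to sets of nearly full $\nu$-measure, we may assume that $B_t$ fills at least half of $[x-\delta,x+\delta]$ for all $\delta\le\delta_0$ and $\nu$-almost all $x$. Spread the mass at $x$ uniformly over $B_t\cap[x-\delta,x+\delta]$. This gives a bounded density. The corresponding average of the kernel $\ln(2/|x-y|)$ exceeds the kernel by at most a constant. Dominated convergence as $\delta\to0$ proves (17).

*Step 3: the spectra with $\bar h\ge\theta$.* Almost surely on this event, $\mu$ is carried by the intersection $B$ of the $B_t$ with rational $t>\bar h$. By (12) and (17), $\mu$ maximizes $\mathcal E$ on $B$, and $\mathcal E(\mu)=\bar h$.

We apply Frostman's argument. Varying $\mu$ towards any probability measure $\nu$ of finite energy on $B$ gives $\int U_\mu d\nu\le\bar h$. Hence $U_\mu\le\bar h$ almost everywhere on $B$, and $U_\mu=\bar h$ holds $\mu$-almost everywhere. Upper semicontinuity and the maximum principle give $U_\mu\ge\bar h$ everywhere.

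Average this over $\{\bar h>t\}$. We find that the potential of $\rho-\rho_t$ takes its minimum value $\rho_t$-almost everywhere. Define $r(t)$ by $G(r(t))=\Pr(\bar h\le t)$. By (2), the potential of $\rho-\lambda_{r(t)}$ likewise takes its minimum on the support of $\lambda_{r(t)}$. Integrating both potentials against $\rho_t-\lambda_{r(t)}$ and subtracting gives $\mathcal E(\rho_t-\lambda_{r(t)})\ge0$. Therefore $\rho_t=\lambda_{r(t)}$.

It follows that $B_t=(-r(t),r(t))$, and (17) gives $\ln r(t)\le t$. Since $r(t)$ is right-continuous, on $\{\bar h\ge\theta\}$ we have

$$\bar h\le\mathcal E(\mu)\le\ln r(\bar h)\le\bar h .$$

Thus $r(\bar h)=e^{\bar h}$ and $\mu=\omega_{e^{\bar h}}$. Because $\rho$ is bounded and arcsine laws are not, $\bar h$ has no atom in $[\theta,\infty)$.

If $r(t)<1$, let $t'$ be the essential infimum of $\bar h$ on $\{\bar h>t\}$. Continuity gives $r(t)=r(t')=e^{t'}\ge e^t$. We conclude that $r(t)=\min(e^t,1)$ for all $t\ge\theta$.

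By (15), the remaining probability $G(r(\theta))>0$ sits at $\bar h=\theta^-$. Since there is no atom at $\theta$, we have $\theta^-<b<\theta$.

*Step 4: the remaining spectra.* Fix $b'\in(\theta^-,b)$, and call the event $\{h\le b'\}$ the *core*. Let $P_0$ be the ensemble conditioned on the core. Its level densities $\nu_N$ are uniformly bounded and converge weakly to $\sigma_{r(\theta)}$. By (9) and (14),

$$\bar V:=\int V\,d\nu_N=-e^{n\kappa\theta+o(n)} .$$

For any uniformly bounded probability densities $\nu'_N$, we claim that

$$\int V\,d\nu_N'\le\bar V/2\quad\Longrightarrow\quad\limsup\mathcal E(\nu_N')\le\theta^-.\tag{18}$$

Under $Q_{\nu'_N}$, the variable $-\sum V$ has mean at least $e^{n\kappa\theta-o(n)}$. It is always at most $e^{n\kappa\theta+o(n)}$, and it is at most $c_0e^{n\kappa(\theta-\gamma\varepsilon)}$ when $h>\theta^-+\varepsilon$. So $Q_{\nu'_N}$ gives probability at least $e^{-o(n)}$ to $\{h\le\theta^-+\varepsilon\}$. Lemma 1 and (10) yield (18).

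Taking $\nu'_N=\nu_N$ gives $\mathcal E(\sigma_{r(\theta)})\le\theta^-$. On the other hand, the limiting spectra of the core have energy at least $\theta^-$, and their mean is $\sigma_{r(\theta)}$. Strict concavity forces them all to equal $\sigma_{r(\theta)}$, and $\theta^-=\mathcal E(\sigma_{r(\theta)})$.

By (13), $r(\theta)$ satisfies (3), with equality unless $r(\theta)=1$. Hence $r(\theta)=r_0$. The limit does not depend on the subsequence, and part (i) is proved.

### 4.2. Spacings outside the core

If $r_0=1$, the core has probability tending to one, and conclusion (22) below is immediate. Assume therefore that $r_0<1$, so that $\theta=\ln r_0$.

Let $Y_r$ be the ensemble $\mathrm{OE}_N$ with constant weight on $[-r,r]$. This is a Jacobi ensemble. At every interior point its rescaled correlation functions converge to those of the GOE at local density $\omega_r$ [20]. Consequently, using Scheffé's lemma,

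$$\mathbb EL(Y_r)\to\omega_r\ \text{ in }L^1,\qquad N^{-1}\mathbb E\Sigma_\varphi(Y_r)\to\Lambda_\varphi(\omega_r).\tag{19}$$

The parity of $N$ is immaterial here, by Lemma 3(b) with $y\to\infty$. Both limits are continuous in $r$.

Fix $\theta<t<t_1<t_2\le0$. Put $A=A_t$ and $Y=Y_{e^{t_2}}$. Let $X$ be the spectrum of the maximizer conditioned on the slice $\{t_1<h\le t_2\}$. We first show that, uniformly over increasing Lipschitz $F$,

$$\mathbb EF(X\cap A)\ge\mathbb EF(Y\cap A)-o(N).\tag{20}$$

Define $\tilde h$ by $e^{n\kappa\tilde h}=\sum_{x_i\notin A}V(x_i)$. It is an increasing function of the set of levels outside $A$. By (14), the omitted terms sum to at most $Ne^{n\kappa t}$ in absolute value. So $h-\tilde h$ is exponentially small whenever either of them exceeds $(t+t_1)/2$. In particular,

$$\int_{t_1}^\infty ne^{-n\tau}\,v\{\tilde h\le\tau\}\,d\tau=\int e^{-n\max(\tilde h,t_1)}dv\le1+o(1).$$

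Hence some $\tau_N\in[t_1,t_1+1/N]$ satisfies $e^{-n\tau_N}v\{\tilde h\le\tau_N\}=O(1/N)$. Since $\bar h$ has no atom at $t_1$ or $t_2$, the function

$$e^{-n\max(\tilde h,\tau_N)}\,\mathbf 1\{\tilde h\le t_2\}$$

differs from $P\,\mathbf 1\{t_1<h\le t_2\}$ by $o(1)$ in $L^1(v)$. In proving (20), we may thus assume that the density of $X$ is a decreasing function of $X\setminus A$.

Condition on the levels $y_1,\dots,y_m$ outside $[-e^{t_2},e^{t_2}]$. By Section 4.1, $\mathbb Em=o(N)$. Let $Y'$ be the ensemble $\mathrm{OE}_{N-m}$ with weight $\prod_j|x-y_j|$ on that interval. The other levels of $X$ have the law of $Y'$, reweighted by a decreasing function of $Y'\setminus A$. By Lemma 3(a), the conditional mean of $F(X\cap A)$ is at least $\mathbb EF(Y'\cap A)$. By Lemma 3(b), $Y'$ can be obtained by deleting $m$ points of $Y$. This proves (20).

Next we show that $A$ covers almost all of $[-e^t,e^t]$. With $F$ the number of points, (20) gives $\mathbb E|X\setminus A|\le\mathbb E|Y\setminus A|+o(N)$. Sum this over thin slices covering $(t+\varepsilon,0]$. By (16), spectra with $h\le t-\varepsilon$ have no level outside $A$, and the remaining spectra have small probability. Using (19), refining the slices and letting $\varepsilon\to0$, we find

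$$\rho(A^c)\le\int_{e^t}^1\omega_r(A^c)\,g(r)\,dr+o(1).$$

By (2), this says that $\lambda_{e^t}(A^c)\to0$. Therefore

$$\operatorname{Leb}\big([-e^t,e^t]\setminus A\big)\to0.\tag{21}$$

Put $\zeta=\omega_{e^{t_2}}\{|x|>e^t\}$. By (19)–(21), both $X$ and $Y$ have on average at most $\zeta N+o(N)$ levels outside $A$. For any Lipschitz $F$, the functions $Z\mapsto(|Z|\pm F(Z))/2$ are increasing and Lipschitz. Applying (20) to both gives

$$d(X,Y)\le3\zeta+o(1).$$

The number $\zeta$ tends to zero with $t_2-t$. Summing over thin slices and using (19) gives the integral term of (4).

The same estimate shows that the level density contributed by matrices outside the core converges in $L^1$ to $\rho-\lambda_{r_0}$. Since the total is exactly $\rho$, we obtain

$$\nu_N\to\sigma\quad\text{in }L^1.\tag{22}$$

### 4.3. Spacings in the core

We shall show that $P_0$ is close to the Shannon maximizer of level density $\nu_N$. Put

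$$J=[-r_0,r_0],\qquad u=U_\sigma-\mathcal E(\sigma).$$

The function $u$ is continuous and has zero $\sigma$-mean. It takes both signs on $J$, since $\sigma$ is not an arcsine law.

*Step 1: the shape of $V$.* There are $c_N>0$ such that $W=c_NV$ satisfies

$$\int|W-u|\,d\nu_N\to0.\tag{23}$$

To prove this, let $f_N$ be uniformly bounded functions with zero $\nu_N$-mean. Then

$$\mathcal E\big((1+\varepsilon f_N)\nu_N\big)=\theta^-+2\varepsilon\int uf_N\,d\nu_N+O(\varepsilon^2)+o(1).\tag{24}$$

If also $\int Vf_N\,d\nu_N=0$, then (18) forces $\int uf_N\,d\nu_N\to0$. By duality, the $L^1(\nu_N)$ distance from $u$ to the span of $1$ and $V$ tends to zero. Hence $\int|c_N(V-\bar V)-u|\,d\nu_N\to0$ for some real $c_N$.

Now take $f_N=u-\int u\,d\nu_N$. For small $\varepsilon>0$ this raises the energy (24) above $\theta^-$. So (18) requires $\varepsilon\int Vf_N\,d\nu_N>|\bar V|/2$ for large $N$. But $c_N\int Vf_N\,d\nu_N\to\int u^2d\sigma>0$. It follows that $c_N>0$ and, since $\varepsilon$ is arbitrary, that $c_N\bar V\to0$. This proves (23). By (22), $W\to u$ also in Lebesgue measure on $J$.

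*Step 2: a uniform lower bound.* We claim that

$$W\ge u-o(1)\quad\text{uniformly on }[-1,1].\tag{25}$$

For fixed $k$, split a spectrum into its first $k$ levels $y$ and the others $z$. Then

$$|\Delta(y,z)|=C(z)\,|\Delta(y)|\,e^{N\sum_iu_z(y_i)},\qquad u_z(x)=\frac1N\sum_j\ln(2|x-z_j|)-\mathcal E(\sigma).$$

As the empirical measure of $z$ tends to $\sigma$,

$$\sup(u_z-u)\le o(1),\qquad\int_{-1}^1|u_z-u|\,dx\to0.\tag{26}$$

The first statement follows by truncating the logarithm. The second follows from the first and the convergence of $\int u_z\,dx$. Also, for any deterministic $y_1=y_1(N)$, we have $u_z(y_1)-u(y_1)\to0$ in $P_0$-probability. Indeed, the boundedness of $\nu_N$ makes the mean error of truncation at distance $\delta$ equal to $O(\delta)$.

Suppose that $W(y_1)\le u(y_1)-\varepsilon$ along a subsequence, with $0<\varepsilon<1$. Choose $k$ so large that sums of $k-1$ values of $u$ on $J$ fill $[-\|u\|_\infty-1,\|u\|_\infty+1]$. Let $\mathcal B$ be the set of $k$-tuples for which both $|\sum u|$ and $|\sum W|$ are at most $\varepsilon/8$. Under $P_0$, the first $k$ levels are asymptotically independent with law $\sigma$. By (23), they lie in $\mathcal B$ with probability bounded below.

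Fix a typical $z$, for which (26) and $u_z(y_1)=u(y_1)+o(1)$ hold. The points $(y_2,\dots,y_k)\in J^{k-1}$ with $3\varepsilon/8\le\sum_{i=1}^ku(y_i)\le5\varepsilon/8$ have measure bounded below. All but $o(1)$ of them satisfy

$$\sum_{i=1}^kW(y_i)\le-\varepsilon/8,\qquad\sum_{i=1}^ku_z(y_i)\ge\varepsilon/4,\qquad|\Delta(y)|\ge1/N .$$

At these points $P(\cdot,z)$ is at least its supremum on $\mathcal B$. Moreover, $|\Delta(\cdot,z)|$ is at least $e^{\varepsilon N/10}$ times its supremum on $\mathcal B$. Integration in (11) gives $\rho(y_1)\ge ce^{\varepsilon N/10}$, a contradiction. This proves (25).

*Step 3: a product ensemble.* Put $\xi=\sum_iW(x_i)$. For $\eta>0$, let $R_\eta=e^{-\eta N\xi}/Z(\eta)$, normalized with respect to $v$. We have the identity

$$\mathcal E(\mu)-2\int u\,d\mu=\mathcal E(\sigma)+\mathcal E(\mu-\sigma).\tag{27}$$

Together with (5) and (25), it gives $\ln Z(1)\le n\mathcal E(\sigma)+o(n)$.

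For a lower bound, apply Jensen's inequality with the ensemble of Lemma 1 for $(1+\varepsilon f_N)\nu_N$, where $f_N=u-\int u\,d\nu_N$. By (23) and (24),

$$\frac1n\ln Z(\eta)\ge\mathcal E(\sigma)+2\varepsilon(1-\eta)\int u^2d\sigma-O(\varepsilon^2)-o(1).\tag{28}$$

Here $\varepsilon$ may have either sign, so $Z(1)/Z(\eta)\to0$ for every fixed $\eta\ne1$. This ratio bounds $R_\eta(\xi\ge0)$ when $\eta>1$, and $R_\eta(\xi<0)$ when $\eta<1$. By continuity there are $\eta_N\to1$ with $R_{\eta_N}(\xi<0)=1/2$.

Absorb $\eta_N$ into $c_N$, which preserves (23) and (25). Write the resulting ensemble as $R=e^{-N\xi}/Z$. The functional (27) is upper semicontinuous and has its only maximum at $\sigma$. Hence (5), (25) and (28) show that, under $R$, the measure $L$ lies outside any fixed neighborhood of $\sigma$ with probability at most $e^{-cn}$.

*Step 4: the distribution of $\xi$ near zero.* For each $0<\varepsilon<1/2$ and large $N$, we claim that

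$$R(-2\varepsilon\le\xi\le-\varepsilon)\ge e^{-\varepsilon N}.\tag{29}$$

Under $R$, the conditional density of $y$ given $z$ is proportional to

$$|\Delta(y)|\exp\Big[N\sum_{i=1}^k(u_z-W)(y_i)\Big].\tag{30}$$

As the empirical measure of $z$ tends to $\sigma$, this expression is at most $e^{o(N)}$ everywhere, by (25) and (26). It is at least $e^{-o(N)}$ on all but $o(1)$ of $J^k$.

Take $k=1$ first. For each fixed $\delta>0$, it follows that all levels satisfy $|W-u|\le\delta$, except with probability $e^{-cN}$. Apply Lemma 3(d) to the event $\xi<0$. If changing one level changes the sign of $\xi$, then $|\xi|$ is at most the change in $W$. Thus

$$R(|\xi|\le M)\ge\frac1{4N},\qquad M=2\|u\|_\infty+1 .$$

Now choose $k$ so that sums of $k$ values of $u$ on $J$ fill $[-M-2,M+2]$. Outside the exponentially unlikely events above, a spectrum contains $k$ levels near a zero of $u$ whose values of $W$ sum to at most $1$ in absolute value. By symmetry, with probability at least $N^{-k-2}$, the set $z$ has empirical measure near $\sigma$ and $|\sum_jW(z_j)|\le M+1$.

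For each such $z$, the points $y\in J^k$ giving $-2\varepsilon\le\xi\le-\varepsilon$ have Lebesgue measure bounded below. By (30), their conditional probability is at least $e^{-\varepsilon N/2}$, provided the neighborhood of $\sigma$ is small enough. This proves (29).

*Step 5: comparison with Shannon's entropy.* By (9), there is $C_N>0$ such that

$$P\ge C_N(-\xi)^{1/(\gamma\kappa)}\ \text{ on }\{\xi<0\},\qquad P\le2C_N(-\xi)^{1/(\gamma\kappa)}\ \text{ on the core}.$$

Equation (29) gives $v\{\xi\le-\varepsilon\}\ge Ze^{-3\varepsilon N}$. Since $\int P\,dv=1$ and $\varepsilon$ is arbitrary, $C_N\le e^{o(N)}/Z$. The core has probability bounded below, and a power of $-\xi$ is bounded by a constant times $e^{-N\xi}$. Therefore

$$P_0\le e^{o(N)}R .$$

Let $P_{\rm S}$ be the Shannon maximizer of level density $\nu_N$. The mean of $\xi$ is the same in all ensembles with this density, so $P_{\rm S}$ minimizes $D(\cdot\|R)$ among them. Csiszár's inequality for the minimizer over a convex set [21] gives

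$$D(P_0\|P_{\rm S})+D(P_{\rm S}\|R)\le D(P_0\|R)=o(N).$$

By Lemmas 2 and 3(c), $d(P_0,P_{\rm S})\to0$. Equation (22) and Theorem 2 now show that $N^{-1}\mathbb E\Sigma_\varphi\to\Lambda_\varphi(\sigma)$ under $P_0$. This gives the first term of (4) and completes the proof of Theorem 1. ∎

## 5. Comparison with the generalized Wigner surmise

In this section we extract the NNS distribution from (4) and compare it with that of Ref. [6].

Measure the spacings at energy $x$ in units of $1/(N\rho(x))$. The limit (4) then equals $\iint\varphi(x,s/\rho(x))\,p_x(s)\,ds\,\rho(x)\,dx$, where

$$p_x(s)=G(r_0)\frac{\sigma(x)^2}{\rho(x)^2}\,p_{\rm GOE}\Big(\frac{\sigma(x)}{\rho(x)}s\Big)+\int_{\max(r_0,|x|)}^1\frac{\omega_r(x)^2}{\rho(x)^2}\,p_{\rm GOE}\Big(\frac{\omega_r(x)}{\rho(x)}s\Big)g(r)\,dr.\tag{31}$$

**Corollary.** *Under the assumptions of Theorem 1, $p_x(s)/s$ has a finite positive limit as $s\to0$ if $|x|<r_0$. If $r_0<|x|<1$, then*

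$$p_x(0+)=\frac{g(|x|)}{\pi^2|x|\,\rho(x)^2}\int_0^\infty p_{\rm GOE}(t)\,\frac{dt}t>0.\tag{32}$$

*Proof.* For $|x|<r_0$, the densities $\omega_r(x)$ in (31) are bounded by $\omega_{r_0}(x)$. The linear behavior of $p_{\rm GOE}$ therefore passes through the integral.

For $|x|>r_0$, the first term vanishes. Substitute $t=s\,\omega_r(x)/\rho(x)$, for which $\omega_r(x)^2\,r\,dr=-dt/(\pi^2t)$. The range $r>|x|+\varepsilon$ contributes $O(s)$, and the continuity of $g$ at $|x|$ gives (32). ∎

For the semicircle, $\sigma_r$ is the semicircle of radius $r$, and $\mathcal E(\sigma_r)=\ln r-1/4$. Equation (3) gives

$$r_0=\min\big(1,\,ae^{1/8}\big)\ \ \text{(Kaniadakis)},\qquad r_0=\min\big(1,\,ae^{1/(4+4q)}\big)\ \ \text{(Abe)}.\tag{33}$$

Asymptotically, a fraction $r_0^2$ of the matrices have semicircular spectra of radius $r_0$. The others have arcsine spectra of larger radius.

For $r_0<|x|<1$, the distribution (31) has mean $1-x^2$, which is the fraction of spectra that reach $x$. Rescaled to unit mean, it becomes

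$$p(s)=\frac12\int_{s/2}^\infty p_{\rm GOE}(t)\,\frac{dt}t .\tag{34}$$

This is the law of a GOE spacing multiplied by an independent uniform variable on $[0,2]$. It does not depend on the energy, the entropic index, or the choice between the two entropies. Replacing $p_{\rm GOE}$ by Wigner's surmise gives the approximation $p(s)\approx(\pi/4)\operatorname{erfc}(\sqrt\pi\,s/4)$.

The Kaniadakis surmise of Ref. [6] vanishes linearly at the origin, has a power-law tail, and varies with $\kappa$. In contrast, (34) is positive at the origin, has a Gaussian tail, and has no parameter.

## 6. Conclusion

Prescribing the level density gives the Kaniadakis and Abe ensembles a large-$N$ limit at a fixed entropic index. For real symmetric matrices, bounded densities of the form (2) and fixed $a$, we have obtained the limiting NNS distribution throughout the spectrum. It is explicit even for Abe's entropy, for which no closed form of the matrix distribution is available.

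When $a$ is small enough that $r_0<1$, the energy $r_0$ separates linear repulsion from none. The loss of repulsion is a property of the ensemble average. Each component in (4) has GOE spacings at its own local density, but beyond $r_0$ every energy is the endpoint of an arcsine component, where that density diverges. The position of the edge depends on $\Phi$ only through the ratio $\gamma$. The symmetry $\kappa\leftrightarrow-\kappa$ of Kaniadakis' entropy sets $\gamma=1$, and so makes the entire limit independent of $\kappa$.
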